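\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bes}{\mathcal{B}^s_{r,q}}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\Hel}{\mathcal{H}}
\newcommand{\bias}{\mathfrak{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Adaptation to the error law in regression on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Under sub-Gaussian errors, global thresholding estimates a regression function of Besov smoothness $s$ on the $d$-dimensional sphere with $L^p$-risk of order $n^{-sp/(2s+d)}$. We show that this rate can be improved if and only if the error law has infinite Fisher information. The improvement is achieved by one estimator, which knows neither the law, nor the smoothness, nor the loss. Up to a parametric term, it attains for every log-concave law the minimax rate of the problem in which that law is known. If the law has a singularity of order $\alpha<2$ at an unknown place, its risk is $O(n^{-sp/(\alpha s+d)}+n^{-p/2})$. No logarithmic factor is lost.
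\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper studies how the $L^p$-risk in nonparametric regression on the sphere $\Sd$ depends on the law of the errors, and whether an estimator can profit from a favourable law without knowing it.

We observe
\begin{equation*}
Y_i=f(X_i)+\eps_i,\qquad i=1,\dots,n.
\end{equation*}
The $X_i$ are uniform on $\Sd$, the $\eps_i$ have a common centered sub-Gaussian law $G$ with variance $\sigma^2$, and all these variables are independent. Both $G$ and the bounded function $f$ are unknown. For an estimator $T$ and a Besov ball $\Bes(R)$, write
\[
\mathcal{R}_n(T,G)=\sup_{f\in\Bes(R)}\E\|T-f\|_p^p .
\]
The main theorem of Durastanti \cite{dur} states that the global thresholding needlet estimator satisfies
\begin{equation}\label{eq:old}
\mathcal{R}_n\le Cn^{-sp/(2s+d)}\qquad\text{for }1\le p\le r,\quad d/p\le s<r+1 .
\end{equation}
This rate is optimal for Gaussian errors. In the same model, we construct an estimator which retains it for every $G$ and is faster whenever any estimator can be.

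\subsection{An overview of the literature}

Global thresholding in $L^p$ is due to Kerkyacharian, Picard and Tribouley \cite{kpt}. On the sphere, needlet thresholding was studied by Baldi et al.\ \cite{bkmp} for densities and by Monnier \cite{mon} for regression. Kroll \cite{kroll} proved asymptotic equivalence of Gaussian spherical regression with white noise. In Euclidean domains, adaptive results with $p>r$ are given in \cite{lms,lmr}, and DeVore et al.\ \cite{dev} determined the dependence on the variance of Gaussian errors. For a fixed nondegenerate noise, none of these works goes beyond the exponent in \eqref{eq:old}. In regular models the Fisher information affects the constant only; see Efromovich \cite{efr}.

For a location parameter, singularities of a known density give faster rates; see Ibragimov and Has'minskii \cite{ih}. Kao, Xu and Zhang \cite{kxz} and Compton and Valiant \cite{cv} adapt to such rates, up to logarithms, over families of symmetric laws. Two results in nonparametric regression are close to ours. Jirak, Meister and Rei{\ss} \cite{jmr} adapt on an interval to H\"older smoothness and to the sharpness of one-sided errors which vary regularly at their endpoint. The $\rho$-estimators of Baraud, Birg\'e and Sart \cite{bbs} reach faster rates in a Hellinger-type loss when the error density is close to a member of a prescribed family.

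\subsection{Main results}

Let $G_u$ be the law of $\eps+u$, and put
\[
\Hel(t)=\sup_{|u|\le t}\int\bigl(\sqrt{dG}-\sqrt{dG_u}\bigr)^2,\qquad
\rho_n=\inf\{\rho>0:\ n\rho^{d/s}\Hel(\rho)\ge1\}.
\]
The Fisher information $I(G)$ is $\int g'^2/g$ if $G$ has an absolutely continuous density $g$, and is infinite otherwise.

We say that $G$ has a \emph{singularity of order $\alpha\in(0,2)$} if, near some point $y_0$, it has a density with
\begin{equation}\label{eq:sing}
g(y_0+y)=g_0+\{a_\pm+o(1)\}|y|^\gamma,\qquad y\to0^\pm .
\end{equation}
Here $g_0\ge0$, $-1<\gamma<1$, and the function $\omega(y)=a_\pm|y|^\gamma$ is not constant. The order is $\alpha=1+2\gamma$ if $g_0>0$ and $\gamma>0$, and $\alpha=1+\gamma$ otherwise. This covers poles, jumps, cusps and zeros. An atom counts as a singularity of order $0$.

\begin{theorem}\label{thm:main}
Fix an integer $\ell\ge1$, and let $\hat f_n$ be the estimator of Section~\ref{sub:est}, whose only tuning parameter is $\ell$. Let $G$ be any centered sub-Gaussian law, and let $1\le p<\infty$, $1\le r,q\le\infty$, $d/r<s<\ell$ and $R>0$.
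\begin{itemize}
\item[(i)] If $p<r(1+2s/d)$, then $\mathcal{R}_n(\hat f_n,G)=O(n^{-sp/(2s+d)})$. If moreover $I(G)=\infty$, then
\[\mathcal{R}_n(\hat f_n,G)=o\bigl(n^{-sp/(2s+d)}\bigr).\]
\item[(ii)] If $G$ has a log-concave density and $p<r(1+s/d)$, then
\[\mathcal{R}_n(\hat f_n,G)=O\bigl(\rho_n^p+n^{-p/2}\bigr).\]
\item[(iii)] If $G$ has a singularity of order $\alpha\in[0,2)$ and $p<r(1+\alpha s/d)$, then
\[\mathcal{R}_n(\hat f_n,G)=O\bigl(n^{-sp/(\alpha s+d)}+n^{-p/2}\bigr).\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:low}
For $G,p,r,q,s,R$ as above, there is $c>0$ such that the following holds for large $n$ and every estimator $T$, which may depend on all these quantities.
\begin{itemize}
\item[(i)] $\mathcal{R}_n(T,G)\ge c\rho_n^p$.
\item[(ii)] Let $\sigma>0$, and let $G^{(n)}$ be the law proportional to $e^{y/\sqrt n}G(dy)$, translated to have mean zero. Then $\max\{\mathcal{R}_n(T,G),\mathcal{R}_n(T,G^{(n)})\}\ge cn^{-p/2}$.
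\end{itemize}
\end{theorem}

If $I(G)<\infty$, then $\Hel(t)\le I(G)t^2/4$, so $\rho_n\ge cn^{-s/(2s+d)}$. Hence the rate \eqref{eq:old} can be improved exactly when $I(G)=\infty$. The first term in Theorem~\ref{thm:main}(ii) is optimal even for known $G$. So is the first term in (iii), provided that $\Hel(t)=O(t^\alpha)$. The term $n^{-p/2}$ comes from estimating $\int f$, and no estimator can avoid it both at $G$ and at small tilts of $G$.

\subsection{Comparison with other results}

Theorem~\ref{thm:main} improves the exponent in \eqref{eq:old} for many common error laws. For instance, with uniform errors and $d=s=2$, the risk falls from $n^{-p/3}$ to $n^{-p/2}$. In addition, one estimator serves all $p$, and values $p>r$ are allowed. For $\ell\ge r+1$, part (i) covers every case of \eqref{eq:old} except the endpoint $s=d/p=d/r$, which is added in Proposition~\ref{prop:end}.

In contrast with \cite{jmr}, the errors need not be one-sided, the singularity may lie inside the support, and $f$ may be spatially inhomogeneous. In contrast with \cite{bbs}, the loss is $L^p$ and the error density is never estimated. In (iii), nothing except centering and sub-Gaussianity is assumed away from $y_0$.

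Empirical needlet coefficients are linear in the responses, so we replace them by local sign tests. As in \cite{kpt,dur}, each resolution level is then judged by one global statistic. Estimation through tests between convex sets of laws goes back to Le Cam, Birg\'e \cite{bir}, and Donoho and Liu \cite{dl}. Binning followed by a global correction of the mean is used in \cite{bcz}. Our choice of level follows Goldenshluger and Lepski \cite{gl}. The main new ingredient is Lemma~\ref{lem:align}, which validates a test without any knowledge of $G$.

We do not claim that $\rho_n$ is attainable for every law. The procedure involves large constants and a search over $\exp\{O(\ln^3n)\}$ tests, so its interest is theoretical.

\subsection{Plan of the paper}

Section~\ref{sec:pre} collects facts on Besov spaces and local polynomials. Section~\ref{sec:glob} describes the estimator and states an oracle inequality valid for every $G$. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:proofs} contains the proofs.

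\section{Preliminaries}\label{sec:pre}

Integrals and norms on $\Sd$ refer to the uniform probability measure, and $|Z|$ is the measure of a set $Z$. We write $a\approx b$ if $a/b$ lies between two positive constants, and $[y]_T=\max\{-T,\min(y,T)\}$.

\subsection{Needlets and Besov spaces on the sphere}

Let $\Pi_N$ be the space of spherical polynomials of degree at most $N$. Let $\{\psi_{j,k}:j\ge0,\ k\le K_j\}$ be a needlet frame with scale $B>1$ and a $C^\infty$ window. Set $\beta_{j,k}=\int f\psi_{j,k}$ and $f_j=\sum_k\beta_{j,k}\psi_{j,k}$, so that $f=\int f+\sum_jf_j$. The ball $\Bes(R)$ is defined by
\[
\|f\|_r+\Bigl\|\bigl(B^{j(s+d/2-d/r)}\|\beta_{j,\cdot}\|_{\ell_r}\bigr)_{j\ge0}\Bigr\|_{\ell_q}\le R .
\]
We use the following standard facts \cite{npw,bkmp}. One has $K_j\approx B^{jd}$ and $\|\psi_{j,k}\|_1\le CB^{-jd/2}$. The needlet $\psi_{j,k}$ belongs to $\Pi_{B^{j+1}}$ and is orthogonal to $\Pi_{B^{j-1}}$. The partial sums of the expansion are uniformly bounded operators on $L^\infty$. For $f\in\Bes(R)$, one has $\|f_j\|_r\le CRB^{-js}$. If also $s>d/r$, the expansion converges uniformly and $\|f\|_\infty\le CR$; we then use the continuous version of $f$.

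\subsection{Cells and local polynomials}

Identify $\Sd$ with the boundary of $[-1,1]^{d+1}$ by radial projection. The normalized Lebesgue measure $\lambda$ of this boundary is comparable to the uniform measure. Dyadic subdivision of the faces gives nested partitions $\mathcal{Q}_J$ into $N_J=2(d+1)2^{Jd}$ cubes, called \emph{cells}. We use the levels $0\le J\le J_n$, where $J_n$ is the largest integer with $2^{J_nd}\le n$. A polynomial on a cell always has degree less than $\ell$ in the coordinates of the face.

By the inequalities of Remez \cite{bg} and Markov, there is an integer $\kappa=\kappa(d,\ell)\ge1$ such that every polynomial $P$ on a cell $Q$ has two properties.
\begin{itemize}
\item[(P1)] If $Z\subset Q$ and $\lambda(Z)\ge\lambda(Q)/2$, then $\sup_Q|P|\le\kappa\sup_Z|P|$.
\item[(P2)] If $Q$ is cut into $\nu^d$ congruent cubes, the oscillation of $P$ on each is at most $\kappa\nu^{-1}\sup_Q|P|$.
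\end{itemize}
Fix
\[
L=4000\kappa,\qquad \nu=\kappa L,\qquad A=L+8 .
\]
The $\nu^d$ subcubes of a cell are its \emph{bins}. Let $n_J$ be the minimum of $n|V|$ over the bins $V$ of level $J$, so that $n_J\approx n2^{-Jd}$.

For $t>0$, fix a maximal $t$-separated set $\mathcal{N}_{Q,t}$ of polynomials, for the supremum norm on $Q$. Every polynomial is within $t$ of this set, and a ball of radius $Lt$ contains at most $(2L+1)^{\ell^d}$ of its points. Finally, let
\[
b_Q=\min_P\sup_Q|f-P|,\qquad \bias_J(t)=N_J^{-1}\#\{Q\in\mathcal{Q}_J:\ b_Q>t\}.
\]
Since the partitions are nested, $\bias_J(t)$ is nonincreasing in $J$.

\begin{lemma}\label{lem:bias}
If $r<\infty$, $d/r<s<\ell$ and $f\in\Bes(R)$, then $\bias_J(t)\le C(R2^{-Js}/t)^r$.
\end{lemma}

\section{Global selection of local tests}\label{sec:glob}

\subsection{The observational noise}

Let $\mathcal{S}_n$ be the set of functions $\phi:\mathbb{R}\to[-1,1]$ which are affine on each interval of some partition of $\mathbb{R}$ into at most $\ln^2n$ intervals. Define
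\[
\In(t)=\sup_{\phi\in\mathcal{S}_n}\ \inf_{t\le|u|\le At}\E\bigl\{\sgn(u)\phi(\eps+u)-\phi^2(\eps+u)\bigr\}\in[0,1/4].
\]
This measures how much one observation says about the sign of a shift of order $t$. It appears in the bounds only, and is not used by the estimator.

\begin{proposition}\label{prop:noise}
The following bounds hold for all large $n$, with constants $c,t_*>0$ independent of $n$.
\begin{itemize}
\item[(a)] For every $G$ and every $t>0$, $\In(t)\ge ct^2/(\sigma^2+t^2)$.
\item[(b)] If $I(G)=\infty$ and $K>0$ is fixed, then $\In(t)\ge Kt^2$ for $t\le t_*(K)$.
\item[(c)] If $G$ has a log-concave density, then $\In(t)\ge\Hel(t)/256$ whenever $\Hel(t)\ge1/n$. Moreover, $\Hel(t)\ge t\Hel(\rho)/(2\rho)$ for $0<\rho\le t\le t_*$.
\item[(d)] If $G$ has a singularity of order $\alpha$, then $\In(t)\ge ct^\alpha$ for $t\le t_*$.
\end{itemize}
\end{proposition}

\subsection{The threshold}

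Let $\mathcal{D}_n\subset\mathcal{S}_n$ be an $n^{-3}$-net of $\mathcal{S}_n$ in $L^1[-n,n]$. By rounding the endpoints and end values of the affine pieces, we can take $\ln\#\mathcal{D}_n\le C\ln^3n$. We work at the accuracies
\[
t_m=64^{-m}\ln n,\qquad m=0,\dots,\bar m,
\]
where $\bar m$ is the first index with $t_{\bar m}\le n^{-1/2}$.

Fix $t=t_m$. For a bin $V$ of a cell $Q$, a polynomial $P$ on $Q$ and $\phi\in\mathcal{S}_n$, put
\[
S_V(u)=\frac1{2t}\int_{u-t}^{u+t}\sum_{i:X_i\in V}\Bigl(\sgn(u)\phi-\frac{\phi^2}2\Bigr)\bigl(Y_i-P(X_i)+v\bigr)\,dv .
\]
Let $U=\{u:4t\le|u|\le(L+5)t\}$. Given a threshold $\tau\in\{0,\dots,n\}$, we say that $P$ \emph{passes} the test $(\phi,\tau)$ if $S_V(u)\ge\tau$ for all bins $V\subset Q$ and all $u\in U$.

The population counterpart of this test uses
\begin{align*}
\Lambda(w)&=\frac1{2t}\int_{-t}^t\E\phi(\eps+w+v)\,dv,\\
\Lambda_V(u)&=\E\bigl\{\Lambda\bigl(f(X)-P(X)+u\bigr)\mid X\in V\bigr\}.
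\end{align*}
We call $P$ \emph{sound} for $\phi$ if $\sgn(u)\Lambda_V(u)>0$ for all bins $V\subset Q$ and all $u\in U$. Polynomials which are sound for the same $\phi$ have nearly the same error, whatever $\phi$ and $G$ are.

\begin{lemma}\label{lem:align}
Fix $t$, $\phi$ and $c\in\mathbb{R}$. On each cell of a subfamily of $\mathcal{Q}_J$, let a polynomial $P$ sound for $\phi$ be given, and put $h=f-P$. Assume that $|h-c|\le(L+2)t$, and that $h$ has oscillation at most $5t$ on each bin. Then there is $c'\in t\mathbb{Z}$ such that $|h-c'|\le10t$ on all these cells.
\end{lemma}

Put $\Gamma=\ln^4n$, $C_0=8\max\{(2L+1)^{\ell^d},2A\nu^d\}$, and
\[
\pen_J(\tau)=C_0e^{-\tau/5}+\frac{\Gamma}{N_J}\mathbf{1}\{\tau<10\Gamma\},\qquad
\tau_J(t)=\lfloor n_J\In(t)/4\rfloor .
\]
Call a cell \emph{smooth} if $b_Q\le t$. Given $c\in t\mathbb{Z}$, fix on each smooth cell a nonrandom $P_Q\in\mathcal{N}_{Q,t}$ with
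\begin{equation}\label{eq:PQ}
\sup_Q|f-c-P_Q|\le2t .
\end{equation}

\begin{proposition}\label{prop:event}
For large $n$, with probability at least $1-e^{-\ln^2n}$, the following holds for all $t=t_m$, all $J\le J_n$ and all $c\in t\mathbb{Z}$ with $|c|\le(L+31)\ln n$.
\begin{itemize}
\item[(a)] For all $\phi\in\mathcal{D}_n$ and all $\tau$, at most $N_J\pen_J(\tau)$ smooth cells carry some $P\in\mathcal{N}_{Q,t}$ with $\sup_Q|P-P_Q|\le Lt$ which passes $(\phi,\tau)$ without being sound for $\phi$.
\item[(b)] There is $\phi\in\mathcal{D}_n$ such that $P_Q$ passes $(\phi,\tau_J(t))$ on all but at most $N_J\pen_J(\tau_J(t))$ smooth cells.
\end{itemize}
\end{proposition}

\subsection{The estimation procedure}\label{sub:est}

We construct functions $F_0,\dots,F_{\bar m}$, starting from $F_0=0$. Suppose that $F=F_{m-1}$ is known, and let $t=t_m$. All ties are broken by a fixed order.

\emph{Step 1: one test for each level.} Call $P\in\mathcal{N}_{Q,t}$ \emph{admissible} if $|P-F|\le2000t$ on at least three quarters of $Q$, measured by $\lambda$. By (P1), there are finitely many such $P$. Let $\pi_J(\phi,\tau)$ be the proportion of cells of $\mathcal{Q}_J$ on which no admissible polynomial passes $(\phi,\tau)$. The global statistic of the level $J$ is
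\[
\widehat\Theta_J=\min_{\phi\in\mathcal{D}_n,\ 0\le\tau\le n}\bigl\{\pi_J(\phi,\tau)+\pen_J(\tau)\bigr\}.
\]
Take a minimizing test. On each cell where some admissible $P$ passes it, choose one and put $F^J=F+[P-F]_{2Lt}$. On the other cells put $F^J=F$.

\emph{Step 2: choice of the level.} For bounded functions, let
\[
D_w(h,h')=\min_{c\in t\mathbb{Z}}\lambda\{|h-h'-c|>wt\}.
\]
Put $F_m=F^{\hat J}$, where $\hat J$ minimizes
\[
\crit(J)=\widehat\Theta_J+\max_{J\le J'\le J_n}\bigl\{D_{20}(F^J,F^{J'})-\widehat\Theta_{J'}\bigr\}_+ .
\]

After the last stage, restore the mean:
\[
\hat f_n=F_{\bar m}-\int F_{\bar m}+\frac1n\sum_{i=1}^nY_i .
\]

\begin{theorem}\label{thm:oracle}
Let $1\le p<\infty$ and $M>0$. For $n\ge n_0$ and every measurable $f$ with $|f|\le M$,
\[
\E\|\hat f_n-f\|_p^p\le C\sum_{m=1}^{\bar m}t_m^p\min_{J\le J_n}\bigl\{\bias_J(t_m)+\pen_J(\tau_J(t_m))\bigr\}+C'n^{-p/2}.
\]
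Here $C$ depends only on $d,\ell,p$, while $C'$ and $n_0$ may also depend on $G$ and $M$.
\end{theorem}

On Besov balls this takes the following form.

\begin{proposition}\label{prop:rate}
Let $d/r<s<\ell$, $\alpha\ge0$ and $p<r(1+\alpha s/d)$. Let $\rho=\rho(n)>0$ be $O(n^{-\eta})$ for some $\eta>0$. Assume that, for some $t_*\in(0,1]$ and all large $n$,
\begin{equation}\label{eq:hyp}
n\rho^{d/s}\In(t)\ge(t/\rho)^\alpha,\qquad\rho\le t\le t_* .
\end{equation}
Then $\mathcal{R}_n(\hat f_n,G)\le C\rho^p+C'n^{-p/2}$ for large $n$, where $C$ does not depend on $G$, $\rho$ or $t_*$.
\end{proposition}

The last statement concerns the endpoint of \eqref{eq:old}. Applied with the estimator of \cite{dur} as $\tilde f_n$, it gives one procedure satisfying both Theorem~\ref{thm:main} and \eqref{eq:old} on its whole range.

\begin{proposition}\label{prop:end}
For any estimators $\tilde f_n$, there are estimators $f_n^*$ which satisfy Theorem~\ref{thm:main} and have the following further property. If $p=r$ and $s=d/r<\ell$, then, uniformly over $f\in\Bes(R)$ with $|f|\le M$, for large $n$,
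\[
\E\|f_n^*-f\|_p^p\le C\,\E\|\tilde f_{\lfloor n/2\rfloor}-f\|_p^p+Cn^{-sp/(2s+d)} .
\]
\end{proposition}

\section{Examples}\label{sec:ex}

The rates below refer to $\mathcal{R}_n^{1/p}$, in the ranges of Theorem~\ref{thm:main}. They are all achieved by the same estimator and should be compared with $n^{-s/(2s+d)}$. In each case the first term is of order $\rho_n$, and is therefore optimal.

\begin{example}\normalfont
A density of bounded variation with a jump has $\alpha=1$ and $\Hel(t)=O(t)$. The rate is $n^{-s/(s+d)}+n^{-1/2}$. This applies to uniform and truncated Gaussian errors. It also applies to a mixture of a Gaussian and a uniform law, whose jumps lie inside the support.
\end{example}

\begin{example}\normalfont
The triangular density is log-concave, with $\Hel(t)\approx t^2\ln(1/t)$. The rate is $(n\ln n)^{-s/(2s+d)}$, so even a logarithmic gain is captured.
\end{example}

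\begin{example}\normalfont
A centered Beta$(a,b)$ law with $\min(a,b)<2$ has $\alpha=\min(a,b)$. The positive continuous density proportional to $\exp(-y^2-|y|^\gamma)$, $0<\gamma<1/2$, has $\alpha=1+2\gamma$. In both cases the rate is $n^{-s/(\alpha s+d)}+n^{-1/2}$.
\end{example}

\begin{example}\normalfont
If $G$ has an atom and $p<r$, the rate is $n^{-s/d}+n^{-1/2}$. Its first term is the rate for noiseless data.
\end{example}

\section{Proofs}\label{sec:proofs}

Throughout this section $n$ is large.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
By construction, $\|F_m-F_{m-1}\|_\infty\le2Lt_m$. Hence
\begin{equation}\label{eq:sup}
\|F_m\|_\infty\le Lt_0,\qquad\|F_{\bar m}-F_m\|_\infty\le Lt_m .
\end{equation}
Define
\[
\delta_m=\min_{c\in t_m\mathbb{Z}}\lambda\{|f-F_m-c|>30t_m\},
\]
and let $c_m$ be a minimizer. Since $M\le\ln n=t_0$, we have $\delta_0=0$. Since $\delta_m<1$, \eqref{eq:sup} gives $|c_m|\le(L+31)\ln n$.

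Work on the event of Proposition~\ref{prop:event}. Fix $m\ge1$, and write $t=t_m$, $F=F_{m-1}$ and $c=c_{m-1}$. Then $c\in t\mathbb{Z}$, and the set $Z=\{|f-F-c|>1920t\}$ has $\lambda(Z)=\delta_{m-1}$. Put
\[
\gamma_J=5\delta_{m-1}+\bias_J(t),
\]
which is nonincreasing in $J$. Call $Q\in\mathcal{Q}_J$ \emph{regular} if it is smooth and $\lambda(Q\cap Z)\le\lambda(Q)/4$. The other cells have total $\lambda$-measure at most $4\delta_{m-1}+\bias_J(t)$.

\emph{The global statistic is small.} On a regular cell, \eqref{eq:PQ} gives $|P_Q-F|\le1922t$ outside $Z$, so $P_Q$ is admissible. By Proposition~\ref{prop:event}(b),
\begin{equation}\label{eq:small}
\widehat\Theta_J\le\gamma_J+2\pen_J(\tau_J(t)).
\end{equation}

\emph{The global statistic controls the error.} Let $P$ be admissible on a regular cell $Q$. Then $|P-P_Q|\le4000t$ on at least half of $Q$. By (P1), $\sup_Q|P-P_Q|\le Lt$. By (P2), $P-P_Q$ has oscillation at most $t$ on each bin. Together with \eqref{eq:PQ}, this shows that $h=f-P$ satisfies $|h-c|\le(L+2)t$ and has oscillation at most $5t$ on each bin. Moreover, $|P-F|\le(L+1922)t\le2Lt$ on $Q\setminus Z$, so the truncation in Step 1 is inactive there.

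Let $(\phi,\tau)$ be the test chosen at level $J$. Discard the cells which are not regular, those on which no admissible polynomial passes, and the regular cells whose chosen polynomial is not sound. By Proposition~\ref{prop:event}(a), the last two groups have $\lambda$-measure at most $\pi_J(\phi,\tau)+\pen_J(\tau)=\widehat\Theta_J$. Lemma~\ref{lem:align} applies to the remaining cells. After discarding $Z$ as well, we obtain
\begin{equation}\label{eq:cert}
D_{10}(f,F^J)\le\gamma_J+\widehat\Theta_J .
\end{equation}

\emph{Choice of the level.} We have $D_{w+w'}(h,h'')\le D_w(h,h')+D_{w'}(h',h'')$. Hence \eqref{eq:cert} and the monotonicity of $\gamma_J$ give, for every $J$,
\[
\crit(\hat J)\le\crit(J)\le2\gamma_J+2\widehat\Theta_J .
\]
If $\hat J\ge J$, then $D_{10}(f,F^{\hat J})\le\gamma_J+\crit(\hat J)$. If $\hat J<J$, then
\[
D_{30}(f,F^{\hat J})\le D_{10}(f,F^J)+D_{20}(F^J,F^{\hat J})\le\gamma_J+2\widehat\Theta_J+\crit(\hat J).
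\]
In both cases $\delta_m\le3\gamma_J+4\widehat\Theta_J$. By \eqref{eq:small},
\[
\delta_m\le35\delta_{m-1}+8e_m,\qquad e_m=\min_J\{\bias_J(t_m)+\pen_J(\tau_J(t_m))\}.
\]
Since $35t_m^p\le(35/64)t_{m-1}^p$ and $\delta_0=0$, summation gives
\begin{equation}\label{eq:sum}
\sum_{m=1}^{\bar m}t_m^p\delta_m\le18\sum_{m=1}^{\bar m}t_m^pe_m .
\end{equation}

\emph{The $L^p$-norm.} Now let $h=f-F_{\bar m}$. By \eqref{eq:sup}, for $0\le m\le\bar m$,
\[
(\lambda\otimes\lambda)\bigl\{(x,x'):|h(x)-h(x')|>(2L+60)t_m\bigr\}\le2\delta_m .
\]
By Jensen's inequality and $\delta_0=0$,
\[
\Bigl\|h-\int h\Bigr\|_p^p\le\iint|h(x)-h(x')|^p\,dx\,dx'\le C\Bigl(t_{\bar m}^p+\sum_{m=1}^{\bar m}t_m^p\delta_m\Bigr).
\]
Outside the event of Proposition~\ref{prop:event} we still have $\|h\|_\infty\le C\ln n$, so this case contributes $o(n^{-p/2})$ to the expectation. Finally,
\[
\hat f_n-f=-\Bigl(h-\int h\Bigr)+\Bigl(\frac1n\sum_iY_i-\int f\Bigr),
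\]
and the last bracket has $p$th absolute moment at most $C'n^{-p/2}$. The theorem follows from \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
If $r=\infty$, embed the ball in one with a sufficiently large finite $r$. We bound the minimum $e_m$ in three ranges of $t=t_m$.

For $t<\rho$, the choice $J=J_n$ gives $e_m\le C$. These terms contribute at most $C\rho^p$.

For $t>t_*$, take $2^{Jd}\approx\sqrt n$. Since $sr>d$, Lemma~\ref{lem:bias} gives $\bias_J(t)<1/N_J$, and hence $\bias_J(t)=0$. By Proposition~\ref{prop:noise}(a), $\tau_J(t)\ge c\sqrt n$. These terms contribute $o(n^{-p/2})$.

For $\rho\le t\le t_*$, put $z=t/\rho$. Fix $\theta\in(0,d/s)$ such that
\[w=r\{1+(\alpha-\theta)s/d\}>p.\]
By \eqref{eq:hyp} and $z\le1/\rho$, the number $\rho^{-d/s}z^{\alpha-\theta}$ lies in $[1,n]$. We may therefore choose $J\le J_n$ with $2^{Jd}\approx\rho^{-d/s}z^{\alpha-\theta}$. Then $n_J\In(t)\ge cz^\theta$, and Lemma~\ref{lem:bias} gives $\bias_J(t)\le Cz^{-w}$. Thus
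\[
e_m\le Cz^{-w}+Ce^{-cz^\theta}+C\Gamma\rho^{d/s}z^\theta\,\mathbf{1}\{z^\theta\le C\Gamma\}.
\]
Multiply by $\rho^pz^p$ and sum over the geometric sequence of values $z\ge1$. The first two terms give $C\rho^p$. The third gives $\rho^{p+d/s}$ times a power of $\ln n$, which is $o(\rho^p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\In(t)\ge Kt^\alpha$ for $t\le t_*$, then \eqref{eq:hyp} holds with $\rho=(Kn)^{-s/(\alpha s+d)}$. Thus Proposition~\ref{prop:noise}(a) gives the first claim of (i), and Proposition~\ref{prop:noise}(d) gives (iii).

If $I(G)=\infty$, Proposition~\ref{prop:noise}(b) allows any $K$ with $\alpha=2$. Hence
\[
\limsup_n n^{sp/(2s+d)}\mathcal{R}_n(\hat f_n,G)\le CK^{-sp/(2s+d)},
\]
with $C$ independent of $K$. Letting $K\to\infty$ completes (i).

For (ii), apply the Cauchy--Schwarz inequality to $t=\int y\,d(G_t-G)$. This gives $\Hel(t)\ge t^2/(4\sigma^2+2t^2)$, so $\rho_n=O(n^{-s/(2s+d)})$. Take $\rho=512^{s/d}\rho_n$. As $\Hel$ is nondecreasing, $n\rho^{d/s}\Hel(\rho)\ge512$, and in particular $\Hel(\rho)\ge1/n$. Proposition~\ref{prop:noise}(c) now gives \eqref{eq:hyp} with $\alpha=1$.
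\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
(i) We use Assouad's method; see \cite{tsy}. Let $\rho=\rho_n/2$, so that $\rho\to0$ and $n\rho^{d/s}\Hel(\rho)<1$. Take a maximal family of disjoint caps with centers $x_k$ and radius $\delta=c\rho^{1/s}$, where $c$ is such that each cap has measure at most $\rho^{d/s}$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
\[
f_\xi(x)=a\sum_k\xi_k\,\chi\{\dist(x,x_k)/\delta\},\qquad\xi_k\in\{0,1\}.
\]
The derivatives of $f_\xi$ of order $2\ell$ are $O(a\delta^{-2\ell})$. By Jackson's inequality \cite[Chapter 4]{dx}, its uniform distance from $\Pi_N$ is at most $Ca(N\delta)^{-2\ell}$. Hence
\[|\beta_{j,k}|\le CaB^{-jd/2}\min\{1,(B^j\delta)^{-2\ell}\},\]
and the Besov norm of $f_\xi$ is at most $Ca\delta^{-s}$. So $f_\xi\in\Bes(R)$ if $a=c'\rho$ with $c'\le1$ small.

If two vectors $\xi$ differ in one coordinate, the squared Hellinger distance between the laws $\mathrm{P},\mathrm{P}'$ of the sample is at most $n\rho^{d/s}\Hel(\rho)<1$. Thus $\int\min(d\mathrm{P},d\mathrm{P}')\ge1/8$. Under the uniform prior on $\xi$, it follows that $\E|T(x)-f_\xi(x)|\ge a/16$ whenever $x$ is within $\delta/2$ of a center. These points fill a fixed proportion of the sphere. Integrate and apply Jensen's inequality.

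(ii) Before translation, the tilted law has mean $a_n=\{\sigma^2+o(1)\}n^{-1/2}$, and its $\chi^2$-divergence from $G$ is $O(1/n)$. The samples generated by $(f\equiv0,G)$ and by $(f\equiv a_n,G^{(n)})$ therefore have bounded $\chi^2$-divergence. The two-point bound gives the claim.
\end{proof}

\subsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
For $N\ge1$ there is a kernel $K_N$ which reproduces $\Pi_N$ and satisfies
\[
|\partial_x^aK_N(x,y)|\le CN^{d+|a|}\{1+N\dist(x,y)\}^{-d-1},\qquad|a|\le\ell,
\]
in the coordinates of each face. This follows by the chain rule from the localization estimates in \cite[Section 2.6]{dx}. For $h\in\Pi_N$, Jensen's inequality gives
\[
\sup_Q|\partial^ah|^r\le CN^{r|a|}\int|h(y)|^rN^d\{1+N\dist(y,Q)\}^{-d-1}dy .
\]
The average over $Q\in\mathcal{Q}_J$ of $N^d\{1+N\dist(y,Q)\}^{-d-1}$ is at most $C\max(1,N2^{-J})^d$. Hence
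\[
\Bigl(N_J^{-1}\sum_Q\sup_Q|\partial^ah|^r\Bigr)^{1/r}\le CN^{|a|}\max(1,N2^{-J})^{d/r}\|h\|_r .
\]
On each cell, approximate $f_j$ by its Taylor polynomial if $B^j\le2^J$, and by zero otherwise. This gives
\begin{equation}\label{eq:whit}
\Bigl(N_J^{-1}\sum_Qb_Q^r\Bigr)^{1/r}\le CR\sum_jB^{-js}\min\bigl\{(B^j2^{-J})^\ell,(B^j2^{-J})^{d/r}\bigr\}.
\end{equation}
The right side is at most $CR2^{-Js}$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Suppose that $\chi$ is bounded and piecewise affine with at most $\ln^2n$ pieces, and that for $t\le|u|\le At$,
\[
\sgn(u)\E\chi(\eps+u)\ge a>0,\qquad\E\chi^2(\eps+u)\le w,\qquad a\|\chi\|_\infty\le2w .
\]
Then $\phi=a\chi/(2w)$ shows that
\begin{equation}\label{eq:aw}
\In(t)\ge a^2/(4w).
\end{equation}

(a) Let $T=8(\sigma+At)$. By Chebyshev's inequality, $u\mapsto\E[\eps+u]_T$ has slope at least $1/2$ on $[-T/2,T/2]$. Its value at $0$ is at most $\sigma$ in modulus, so it vanishes at some $u_0$ with $|u_0|\le2\sigma$. Use \eqref{eq:aw} with $\chi(y)=[y+u_0]_T$, $a=t/2$ and $w=T^2$.

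(b) By Huber's theorem \cite[Theorem 4.2]{hub}, $I(G)$ is the supremum of $\{\E\chi_0'(\eps)\}^2/\E\chi_0^2(\eps)$ over compactly supported $C^1$ functions with nonzero denominator. Given $\eta>0$, we can thus choose $\chi_0$ with $\E\chi_0'(\eps)=3$ and $\E\chi_0^2(\eps)\le\eta$. Take a piecewise linear interpolant $\chi_1$ such that $\chi_1-\chi_0$ is $1$-Lipschitz and bounded by $\sqrt\eta$. Put $\chi=\chi_1-\E\chi_1(\eps)$. For small $u$, we have $\sgn(u)\E\chi(\eps+u)\ge|u|$ and $\E\chi^2(\eps+u)\le5\eta$. By \eqref{eq:aw}, $\In(t)\ge t^2/(20\eta)$ for small $t$.

(c) By Pr\'ekopa's theorem, $\Psi(t)=-\ln\int\sqrt{g(y)g(y-t)}\,dy$ is convex. It is even and vanishes at $0$, so $\Hel(t)=2(1-e^{-\Psi(t)})$. Choose $t_*$ with $\Psi(t_*)\le1$. On $(0,t_*]$ we have $\Psi\le\Hel\le2\Psi$, and $\Psi(t)/t$ is nondecreasing. This proves the second claim.

For the first claim, let $g_\pm(y)=g(y\mp t)$, and put
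\[
\chi_0=\frac{g_+-g_-}{g_++g_-},\qquad\Delta=\int\chi_0^2\,(g_++g_-)\ge\Hel(2t)\ge\Hel(t).
\]
By log-concavity, $\chi_0$ extends to a nondecreasing function $\mathbb{R}\to[-1,1]$. Let $k$ be the least integer with $4^{-k}\le\Delta/4$, so that $k=O(\ln n)$. Round $\chi_0$ toward zero to a value in $\{0,\pm2^{-k},\dots,\pm1/2,\pm1\}$. The result $\chi_1$ is nondecreasing, has at most $2k+3$ pieces, and satisfies $\chi_0\chi_1\ge(\chi_0^2-4^{-k})/2$. Hence $\int\chi_1(g_+-g_-)\ge\Delta/4$.

The centered function $\chi=\chi_1-\frac12\int\chi_1(g_++g_-)$ therefore satisfies
\[\pm\int\chi g_\pm\ge\Delta/8,\qquad\int\chi^2g_\pm\le\Delta .\]
Take $\phi=\chi/16$, so that $|\phi|\le1/8$. Then $\phi-\phi^2$ is nondecreasing and $-\phi-\phi^2$ is nonincreasing. The infimum in the definition of $\In(t)$ is thus attained at $u=t$ or $u=-t$, and is at least $\Delta/128-\Delta/256=\Delta/256$.

(d) If $G$ has an atom at $y_0$, take $\chi(y)=\sgn(y-y_0)\mathbf{1}\{|y-y_0|\le At\}$. Since $G\{0<|y-y_0|\le2At\}\to0$, \eqref{eq:aw} applies for small $t$ with $a=G\{y_0\}/2$ and $w=1$.

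Under \eqref{eq:sing}, choose a continuous, compactly supported, piecewise linear $\chi_0$ with
\[
\int\chi_0=0,\qquad\int\chi_0\omega=0,\qquad\int\chi_0'\omega=2 .
\]
Such a function exists. Otherwise the third functional would be a linear combination of the first two, so that $\omega'=c_1+c_2\omega$ in the sense of distributions. Then $\omega$ would be smooth, which is impossible for a nonconstant homogeneous function of degree less than $1$.

The function $W(v)=\int\chi_0(z+v)\omega(z)\,dz$ has $W(0)=0$ and $W'(0)=2$. So $W(v)/v\ge1$ for $0<|v|\le v_0$, with some $v_0>0$. Put $T=At/v_0$ and $\chi(y)=\chi_0\{(y-y_0)/T\}$. As $t\to0$, uniformly in $|u|\le At$,
\[
\E\chi(\eps+u)=T^{1+\gamma}\{W(u/T)+o(1)\},\qquad\E\chi^2(\eps+u)\le C(g_0t+t^{1+\gamma}).
\]
Thus \eqref{eq:aw} applies with $a=ct^{1+\gamma}$ and $w=C(g_0t+t^{1+\gamma})$, and $a^2/w\approx t^\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:align}]
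Let $h_V$ be the midpoint of the range of $h$ on the bin $V$. Take two bins $V,V'$, possibly in different cells, and suppose that $\Delta=(h_V-h_{V'})/2\ge7t$. By assumption, $\Delta\le(L+2)t$.

Let $X,X'$ be independent and uniform on $V,V'$. Put $\xi=h(X)-h_V$ and $\xi'=h(X')-h_{V'}$, so that $|\xi|,|\xi'|\le5t/2$. Then
\[
h(X)+(\xi'-\Delta)=h(X')+(\xi+\Delta).
\]
Applying $\Lambda$ and taking expectations gives
\[
\E\Lambda_V(\xi'-\Delta)=\E\Lambda_{V'}(\xi+\Delta).
\]
The variable $\xi'-\Delta$ lies in the negative half of $U$, and $\xi+\Delta$ lies in the positive half. By soundness, the left side is negative and the right side is positive, a contradiction.

Hence $|h_V-h_{V'}|<14t$ for all pairs of bins, and all values of $h$ lie in an interval of length $19t$. Take for $c'$ a point of $t\mathbb{Z}$ nearest to its midpoint.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:event}]
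First let the number of observations be Poisson with mean $n$, so that different cells are independent. Conditioning on this number being $n$ multiplies probabilities by at most $e\sqrt n$. Fix $t$, $J$ and $c$.

\emph{Passing without being sound.} Fix $\phi$, $\tau$ and a polynomial $P$ which is not sound. There are nonrandom $V$ and $u\in U$ with $\sgn(u)\Lambda_V(u)\le0$. For $|z|\le1$ we have $\exp\{(z-z^2/2)/2\}\le1+z/2$. Apply Jensen's inequality to the average over $v$ in each summand of $S_V(u)$. The exponential formula for Poisson processes then gives
\[
\E e^{S_V(u)/2}\le\exp\bigl\{n|V|\sgn(u)\Lambda_V(u)/2\bigr\}\le1 .
\]
So $P$ passes with probability at most $e^{-\tau/2}$. A given smooth cell is therefore counted in (a) with probability at most $(2L+1)^{\ell^d}e^{-\tau/2}\le C_0e^{-\tau/5}/8$.

\emph{Failure of $P_Q$.} The class $\mathcal{S}_n$ is invariant under translation. So it contains a nonrandom $\phi_*$ with
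\[
\E\bigl(\sgn(u)\phi_*-\phi_*^2\bigr)(\eps+c+u)\ge\In(t)/2,\qquad t\le|u|\le At .
\]
Let $V$ be a bin of a smooth cell and $\tau=\tau_J(t)$. For $3t\le|v|\le(L+6)t$, put
\[
z_i=\sgn(v)\phi_*\bigl(Y_i-P_Q(X_i)+v\bigr),\qquad W(v)=\sum_{i:X_i\in V}(z_i-z_i^2/2).
\]
By \eqref{eq:PQ}, $\E(z_i-z_i^2\mid X_i)\ge\In(t)/2$ when $X_i\in V$. The bound $e^y\le1+y+y^2$ for $|y|\le1$ yields
\[\exp\{-(z-z^2/2)/5\}\le1-(z-z^2)/5,\qquad|z|\le1.\]
Hence $\E e^{-W(v)/5}\le e^{-n_J\In(t)/10}\le e^{-2\tau/5}$. For the statistic built from $\phi_*$ and $P_Q$, Jensen's inequality gives
\[
\E\sup_{u\in U}e^{-S_V(u)/5}\le\frac1{2t}\int_{3t\le|v|\le(L+6)t}\E e^{-W(v)/5}\,dv\le Ae^{-2\tau/5}.
\]
So the probability that $S_V(u)<\tau+1$ for some $V\subset Q$ and $u\in U$ is at most $2A\nu^de^{-\tau/5}\le C_0e^{-\tau/5}/8$.

\emph{Counting cells.} In both cases we have at most $N_J$ independent events, each of probability at most $\epsilon=C_0e^{-\tau/5}/8$. By Chernoff's bound, at least $y=8N_J\epsilon+\Gamma$ of them occur with probability at most $(eN_J\epsilon/y)^y\le e^{-\Gamma}$. If $\tau\ge10\Gamma$, the probability that any of them occurs is at most $N_J\epsilon\le e^{-\Gamma}$. Thus the count exceeds $N_J\pen_J(\tau)$ with probability at most $e^{-\Gamma}$.

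There are at most $\exp(C\ln^3n)$ choices of $(t,J,c,\phi,\tau)$. Returning to samples of size $n$, all the counts are within their bounds with probability at least $1-e^{-\Gamma/2}$.

It remains to replace $\phi_*$ by a nearest element of $\mathcal{D}_n$. Except with probability $2ne^{-c'n^2}$, all $|\eps_i|$ are at most $n/2$. Then all the arguments $Y_i-P_Q(X_i)+v$ lie in $[-n,n]$, and the replacement changes each $S_V(u)$ by at most $n\cdot n^{-3}/t\le1$. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:end}]
Compute both estimators on the first $\lfloor n/2\rfloor$ observations and truncate them at $\pm\ln n$, which does not increase their errors. Call the results $\hat f$ and $\tilde f$. For $t\in2^{\mathbb{Z}}$, let $Z_t=\{t<|\hat f-\tilde f|\le2t\}$, and call $Z_t$ \emph{large} if $nt^2|Z_t|\ge\ln^5n$. From the other $n'$ observations form
\[
W_t=\frac1{n'}\sum_{i:X_i\in Z_t}\sgn(\tilde f-\hat f)(X_i)\Bigl\{Y_i-\frac{\hat f(X_i)+\tilde f(X_i)}2\Bigr\}.
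\]
Put $f_n^*=\tilde f$ on the large sets with $W_t>0$, and $f_n^*=\hat f$ elsewhere.

There are $O(\ln n)$ large sets, all with $t\le2\ln n$. By Bernstein's inequality, except with probability $e^{-c\ln^3n}$, each of their statistics $W_t$ is within $t|Z_t|/4$ of its conditional mean. On this event, the function rejected on a large set has error at least $t|Z_t|/4$ in $L^1(Z_t)$, hence at least $t|Z_t|^{1/p}/4$ in $L^p(Z_t)$. The error of $f_n^*$ in $L^p(Z_t)$ is therefore at most $9$ times the smaller of the two errors. In particular $\|f_n^*-f\|_p\le9\|\hat f-f\|_p$, so Theorem~\ref{thm:main} holds for $f_n^*$.

Now let $p=r$ and $s=d/r$, and put $\rho=n^{-s/(2s+d)}=n^{-1/(r+2)}$. We claim that
\begin{equation}\label{eq:crude}
\E\|\hat f-f\|_{r+1}^{r+1}\le\rho^{r+1}\ln^Cn .
\end{equation}
Let $F=\int f+\sum_{B^j\le n^K}f_j$, so that $\|F\|_\infty\le CM$. The set $\{|f-F|>1/n\}$ has measure at most $Cn^{r-Kd}$. For a large fixed $K$, replacing $f$ by $F$ on this set changes the left side of \eqref{eq:crude} by $o(1/n)$. We may thus assume that $|f-F|\le1/n$ everywhere.

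For $F$, the sum in \eqref{eq:whit} has $O(\ln n)$ terms, each at most $2^{-Js}$. Hence $\bias_J(t)\le C2^{-Jd}(\ln n/t)^r$ for $t\ge\rho$. Apply Theorem~\ref{thm:oracle} with exponent $r+1$, choosing $2^{Jd}\approx n\min(t^2,1)/\ln^5n$ for $t\ge\rho$. By Proposition~\ref{prop:noise}(a), the penalties are negligible, and $\bias_J(t)\le\ln^Cn/(nt^{r+2})$. The terms with $t<\rho$ contribute $C\rho^{r+1}$. Summation gives \eqref{eq:crude}.

On the large sets, and wherever $|\hat f-\tilde f|\le2\rho$, the error of $f_n^*$ is controlled by that of $\tilde f$ and by $\rho$. What remains is contained in the sets $Z_t$ with $t\ge\rho$ which are not large. Their total measure is at most $C\ln^5n/(n\rho^2)=C\rho^r\ln^5n$. By H\"older's inequality and \eqref{eq:crude}, they contribute $o(\rho^r)$ to the risk.
\end{proof}

\end{document}
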